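# Optimal High-Order Acceleration between Convex Minimization and Monotone Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** For $p\ge2$, the best residual that $k$ calls to a $p$th-order oracle can guarantee for a smooth monotone equation $F(x)=0$ is of order $k^{-(3p-1)/2}$. For gradients of convex functions the exponent is $(3p+1)/2$. We study the problems in between, whose asymmetry is bounded by an angle $\theta\in(0,\pi/2)$.

We introduce $\theta$-cyclic monotonicity, which reduces to cyclic monotonicity at $\theta=0$ and to monotonicity at $\theta=\pi/2$. For every $p\ge2$ and every angle, we prove that the optimal deterministic rate on this class is
$$\Theta\big(k^{-(3p+1)/2+2\theta/\pi}\big).$$
The method discretizes a system of fractional order. It needs no line search and loses no logarithmic factor.

We then assume only that the numerical range of each Jacobian lies in a sector of half-angle $\theta$. The same method beats the monotone rate whenever $p<e^{\pi\cot\theta}$. The two assumptions coincide for affine operators, but we prove that their second-order complexity exponents differ on an interval of angles.

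## 1 Introduction

Let $F:\mathbb R^d\to\mathbb R^d$ be monotone. Given $x_0$ and $\varepsilon>0$, we seek a point with
$$\|F(x)\|\le\varepsilon .\tag{1.1}$$
A call to the $p$th-order oracle at $x$ returns $F(x),DF(x),\dots,D^{p-1}F(x)$. We fix an integer $p\ge2$ and make the following assumption, with $L$ and $R$ known.

> *$D^{p-1}F$ is $L$-Lipschitz, and $F$ has a zero within distance $R$ of $x_0$.*

Lin and Jordan [17] asked how high-order smoothness can produce global acceleration for (1.1). By discretizing a rescaled gradient system they obtained the rate $k^{-p/2}$. Chen et al. [9] raised the exponent to $p$. The optimal exponent $(3p-1)/2$ was then established in [12, 22, 23], with an upper bound free of logarithms in [23]. If $F$ is the gradient of a convex function, the exponent improves to $(3p+1)/2$ [2, 10, 13, 20].

The two optimal rates have different origins. Anchoring uses monotonicity along pairs of points. Momentum uses a potential, which an arbitrarily small asymmetry of the Jacobian destroys. Yet bounded asymmetry is a classical hypothesis for monotone equations [5, 11, 18]. We ask how much high-order acceleration it permits.

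Call a real square matrix $A$ *$\theta$-sectorial* if $w^*Aw$ lies in $\{re^{i\varphi}:r\ge0,\ |\varphi|\le\theta\}$ for all complex $w$. Call a real square matrix a *balanced Laplacian* if its off-diagonal entries are nonpositive and all its row and column sums vanish.

**Definition 1.1.** A $C^1$ operator is *$\theta$-sectorial* if all its Jacobians are. A possibly set-valued operator $F$ is *$\theta$-cyclically monotone* if
$$\sum_{i,j}M_{ij}\langle g_i,x_j\rangle\ge0\qquad\text{whenever }g_i\in F(x_i),\tag{1.2}$$
for every balanced Laplacian $M$ that is $(\pi/2-\theta)$-sectorial.

At $\theta=0$, condition (1.2) involves all directed cycles and is ordinary cyclic monotonicity. At $\theta=\pi/2$, it involves only undirected graphs and is monotonicity. From now on $0<\theta<\pi/2$.

Our methods are modelled on the system
$$x(t)=x_0-\frac1{\Gamma(\beta)}\int_0^t(t-\tau)^{\beta-1}e^{-\rho(t-\tau)}F(x(\tau))\,d\tau,\qquad 1<\beta<2.\tag{1.3}$$
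Its endpoint $\beta=1$ is an anchored flow, and its endpoint $\beta=2$ is a damped inertial system.

**Contributions.**

1. For $\theta$-cyclically monotone operators, we determine the deterministic $p$th-order complexity up to constants. The rate exponent is $(3p+1)/2-2\theta/\pi$ (Theorems 3.2 and 3.3).
2. For $\theta$-sectorial operators, we prove a family of integral inequalities that replace the missing potential (Theorem 2.4). They give an exponent above $(3p-1)/2$ whenever $p<e^{\pi\cot\theta}$. For Newton-type methods this covers all angles up to $77.5^\circ$.
3. We show that the formula in item 1 fails for $\theta$-sectorial operators when $p=2$ and $\arcsin(2/3)<\theta<\pi/4$ (Theorem 3.4).

The exact exponent for the larger, sectorial class remains open. For $p=2$ the picture is as follows.

| Class | Optimal rate exponent |
|---|---|
| monotone [12, 22, 23] | $5/2$ |
| $\pi/4$-sectorial | between $2.82$ and $3$ |
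| $\pi/4$-cyclically monotone | $3$ |
| convex gradients [2, 10, 20] | $7/2$ |

**Additional related works.** Polynomial approximation gives first-order rates from spectral information, for affine operators and locally for nonlinear ones [4]. Lee, Ryu and Yun [15] accelerate first-order methods using a decomposition into a gradient and a monotone remainder. We use no such decomposition.

Several tools are borrowed. Multipliers and the homotopy proof of stability come from control theory [19, 21]; see [16] for their use in optimization. Theorem 2.4 uses a nonsymmetric form of the Caffarelli–Silvestre extension [6, 14]. Prescribing the proximal steps and amortizing the inner iterations follows Kovalev and Gasnikov [13]; related two-loop schemes appear in [9, 23]. The lower bounds use the resisting oracle of [8], a chain of differences as in [2], and smoothing by convolution as in [1].

**Organization.** Section 2 develops the inequalities behind (1.3). Section 3 gives the algorithms and complexity theorems. Section 4 proves those theorems, and Section 5 concludes.

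**Notation.** For $y\in\ell^2(\mathbb Z;\mathbb R^d)$, put $\hat y(\omega)=\sum_ky_ke^{-ik\omega}$ and $(\Delta y)_k=y_k-y_{k-1}$. An integral written without a differential means $\frac1{2\pi}\int_{-\pi}^{\pi}d\omega$. A function of $\omega$ acts on signals by multiplying their Fourier transforms, and a map on $\mathbb R^d$ acts pointwise. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ depend only on $p$, $\theta$ and fixed design parameters. They never depend on the dimension.

## 2 Continuous-Time Fractional Systems

### 2.1 Reformulation via multipliers

Formally, (1.3) reads $(\partial_t+\rho)^\beta(x-x_0)+F(x)=0$. Its linear part has phase approaching $\beta\pi/2$ at high frequencies. Suppose that $\int\langle F(x),\mathcal Mx\rangle\,dt\ge0$ for a Fourier multiplier $\mathcal M$ of phase $\psi$. Pairing the equation with $\mathcal Mx$ then produces dissipation if $\beta\pi/2-\psi\le\pi/2$. The order of $\mathcal M$ determines how much regularity this dissipation gives the trajectory.

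This calculation is only motivation. The proofs use the following definition.

**Definition 2.1.** Let $1<s<2$ and $0<\psi\le(2-s)\pi/2$. A *multiplier of type $(s,\psi)$* is a continuous $2\pi$-periodic function $m$ with $m(-\omega)=\overline{m(\omega)}$ such that, for some $C_0$ and all $0<\omega\le\pi$,
$$|m(\omega)|\asymp\omega^s,\qquad|\arg m(\omega)|\le\psi,\qquad\arg m(\omega)\ge\psi-C_0\omega^{2-s}.\tag{2.1}$$
A $C^1$ monotone operator $F$ *admits* $m$ if, for every $z$, the map $G=F(z+\cdot)-F(z)$ satisfies
$$\langle G(y),my\rangle\ge0\qquad\text{for all }y\in\ell^2.\tag{2.2}$$

Since $G$ is locally Lipschitz and $G(0)=0$, it acts continuously on $\ell^2$. Since $\operatorname{Re}m\ge0$, adding $\mu(\cdot-x_0)$ to $F$ with $\mu\ge0$ preserves (2.2).

### 2.2 Main results

**Proposition 2.2.** *Convex subdifferentials and $\theta$-sectorial matrices are $\theta$-cyclically monotone. The class is closed under nonnegative combinations, averages, translations, addition of constants, inversion and $F\mapsto B^\top F(B\,\cdot)$. Its $C^1$ members are $\theta$-sectorial.*

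*Proof.* For $g_i\in\partial f(x_i)$, the sum in (1.2) equals
$$\sum_{i\ne j}|M_{ij}|\langle g_i,x_i-x_j\rangle\ge\sum_{i\ne j}|M_{ij}|\big(f(x_i)-f(x_j)\big)=0 .$$

Let subscripts $+$ and $-$ denote symmetric and skew parts. For a $\theta$-sectorial matrix $A$, the sum in (1.2) is the quadratic form of $M_+\otimes A_+-M_-\otimes A_-$. This matrix is the real part of
$$(M_++i\tan\theta\,M_-)\otimes(A_++i\cot\theta\,A_-),$$
whose two factors are Hermitian and positive semidefinite.

The closure properties follow directly from (1.2). For inversion, replace $M$ by $M^\top$.

Finally, (1.2) passes to each Jacobian $J$ by rescaling around a point. A cycle of length $n$ with forward and backward weights $(1\pm t)/2$ has a normal Laplacian with eigenvalues $1-\cos\omega+it\sin\omega$, where $\omega\in2\pi\mathbb Z/n$. Take $n$ large and $t=\pm\cot\theta\tan(\pi/n)$. This Laplacian is $(\pi/2-\theta)$-sectorial, and the extreme angle is attained at $\omega=2\pi/n$. Testing (1.2) on $x_j=\operatorname{Re}(e^{2\pi ij/n}w)$ gives $\operatorname{Re}(e^{\pm i(\pi/2-\theta)}w^*Jw)\ge0$. ∎

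Thus the class contains the operators obtained from systems $\partial f+A$ by eliminating internal variables. An example is the terminal response of a network of monotone resistors and linear sectorial elements.

**Theorem 2.3.** *There is a multiplier of type $(1+2\theta/\pi,\ \pi/2-\theta)$ admitted by every $C^1$ $\theta$-cyclically monotone operator.*

*Proof.* Put $s=1+2\theta/\pi$. For $0\le\omega\le2\pi$, let
$$m(\omega)=-e^{-i\omega}(1-e^{i\omega})^s=(2\sin\tfrac\omega2)^s\,e^{i(1-s/2)(\pi-\omega)}.$$
Then (2.1) holds with $\psi=\pi/2-\theta$. By the binomial series, the Fourier coefficients of $m$ are absolutely summable and sum to zero. All except the constant one are nonpositive.

Wrapping these coefficients modulo $n$ gives a circulant balanced Laplacian. Its eigenvalues are values of $m$, so it is $\psi$-sectorial. Apply (1.2) to $G$ and a finitely supported $y$, and let $n\to\infty$. This proves (2.2) for such $y$, and the general case follows by density. ∎

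For sectorial operators we have information only about individual Jacobians. We integrate it over a surface spanning the trajectory.

**Theorem 2.4.** *For $0<\delta<1/2$, put*
$$\psi_\delta=\arctan\frac{\tanh(\pi\delta\cot\theta)}{\tan(\pi\delta)}.\tag{2.3}$$
*There is a multiplier of type $(1+2\delta,\psi_\delta)$ admitted by every $\theta$-sectorial operator.*

*Proof.* Write $s=1+2\delta$, $b=\cot\theta$ and $\mathcal M(\omega)=|\omega|^se^{i\psi_\delta\operatorname{sign}\omega}$. Note that $\psi_\delta<\pi/2-\pi\delta$, as Definition 2.1 requires. We first prove
$$\int_{\mathbb R}\langle G(x(t)),\mathcal Mx(t)\rangle\,dt\ge0\qquad\text{for all }x\in H^s(\mathbb R;\mathbb R^d).\tag{2.4}$$
Convergence in $H^s$ implies uniform and $L^2$ convergence. We may therefore assume $\hat x\in C_c^\infty(\mathbb R\setminus\{0\})$.

*Step 1: the extension.* We extend $x$ to a solution $X(t,\xi)$, $\xi>0$, of
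$$\partial_t\big[\xi^{-2\delta}(X_t+bX_\xi)\big]+\partial_\xi\big[\xi^{-2\delta}(X_\xi-bX_t)\big]=0.\tag{2.5}$$
Set $\hat X(\omega,\xi)=\hat x(\omega)\phi(\omega\xi)$ for $\omega>0$, and use conjugation for $\omega<0$. Equation (2.5) becomes
$$\phi''-\phi-\frac{2\delta}\xi(\phi'-ib\phi)=0 .$$
The substitution $\phi(\xi)=e^{-\xi}W(2\xi)$ gives Kummer's equation $zW''+(c-z)W'-aW=0$, with $a=-\delta(1+ib)$ and $c=-2\delta$.

Take Tricomi's solution, normalized by $W(0)=1$. It and its derivatives grow at most polynomially as $z\to+\infty$. By the connection formula [7, 13.2.42],
$$W(z)={}_1F_1(a;c;z)+\kappa z^s\,{}_1F_1(a+s;1+s;z),\qquad\kappa=\frac{\Gamma(-s)\Gamma(1+\delta-ib\delta)}{\Gamma(s)\Gamma(a)}.$$
Since $2a/c-1=ib$ and $2\delta<1$, we obtain
$$\lim_{\xi\downarrow0}-\xi^{-2\delta}(\phi'-ib\phi)=-s2^s\kappa.$$
Here $\Gamma(-s)>0$ and $1/\Gamma(a)=\Gamma(1+\delta+ib\delta)\sin(\pi a)/\pi$. Hence $-\kappa$ is a positive multiple of
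$$\sin(\pi\delta(1+ib))=\sin(\pi\delta)\cosh(\pi b\delta)+i\cos(\pi\delta)\sinh(\pi b\delta),$$
whose argument is $\psi_\delta$. So, as $\xi\downarrow0$, the flux $-\xi^{-2\delta}(X_\xi-bX_t)$ converges in $L^2$ to a positive multiple of $\mathcal Mx$. Also $X(\cdot,\xi)\to x$ in $H^s$.

*Step 2: the inequality.* Put $U=G(X)$. Sectoriality of $DG(X)$, tested on $X_t\pm iX_\xi$, gives
$$\langle U_t,X_t+bX_\xi\rangle+\langle U_\xi,X_\xi-bX_t\rangle\ge0 .$$
Multiply by $\xi^{-2\delta}$ and integrate by parts over $\xi>\xi_0$. The function $X$ is Schwartz in $t$ and decays exponentially in $\xi$. By (2.5), only the pairing of $U$ with the flux at $\xi_0$ remains. Letting $\xi_0\downarrow0$ proves (2.4).

*Step 3: passage to sequences.* Given $y\in\ell^2$, let $Y(t)=y_{\lfloor t\rfloor}$ and $x=(1+\mathcal M)^{-1}Y\in H^s$. With $\mathcal N=\mathcal M/(1+\mathcal M)$ we have $Y-x=\mathcal Mx=\mathcal NY$. Monotonicity and (2.4) give
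$$\int_{\mathbb R}\langle G(Y),\mathcal NY\rangle\,dt\ge\int_{\mathbb R}\langle G(x),\mathcal Mx\rangle\,dt\ge0 .$$
By Plancherel's theorem, the left side equals $\langle G(y),my\rangle$, where
$$m(\omega)=\sum_{n\in\mathbb Z}\mathcal N(\omega+2\pi n)\frac{4\sin^2(\omega/2)}{(\omega+2\pi n)^2}.$$
Away from zero, $0<|\mathcal N|\le1$ and $|\arg\mathcal N|\le\psi_\delta$. Thus $m$ is continuous, and on $(0,\pi]$ it is nonzero with $|\arg m|\le\psi_\delta$. Moreover $m(\omega)=\mathcal M(\omega)+O(\omega^2)$. These facts imply (2.1). ∎

### 2.3 Discussion

To a type $(s,\psi)$ we attach the numbers
$$\beta=1+\frac{2\psi}\pi,\qquad\sigma=2-s,\qquad\nu=\beta+\frac{(p-1)(s+\beta)}2.\tag{2.6}$$
Always $s+\beta\le3$, with equality in Theorem 2.3.

The number $\nu$ will be the rate exponent, and its two terms have separate sources. In $T$ proximal steps, the system amplifies the step size by $T^\beta$. Its trajectory can be extrapolated to relative accuracy $T^{-(s+\beta)/2}$ in mean square. At that accuracy, a Taylor model supports proximal steps that are larger by a factor $T^{(p-1)(s+\beta)/2}$. Section 4.1 makes this precise.

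## 3 Discrete-Time Algorithms

### 3.1 Temporal discretization

Fix a multiplier and the numbers (2.6). For $0<\rho\le1$, define real weights $c_j$ by
$$\sum_{j\ge0}c_j\zeta^j=\big(1+h(1+\rho-\zeta)^{-\sigma}\big)^{\beta/\sigma}.\tag{3.1}$$
Powers are principal, and $h>0$ is a small constant fixed in Lemma 4.1. The right side is holomorphic for $|\zeta|<1+\rho$, so the weights are absolutely summable. Also $c_0\asymp1$. Put
$$K(\omega)=\sum_jc_je^{-ij\omega},\qquad P=1/K.$$
For small $\rho$ and $\omega$, the symbol $K$ is close to a multiple of $(\rho+i\omega)^{-\beta}$, the transform of the kernel in (1.3). The additive $1$ in (3.1) compensates for the loss of phase allowed in (2.1).

### 3.2 Algorithmic schemes

Implicit steps are solved by Algorithm 1 of Lin and Jordan, which we call the *base method*. We use the following estimate from the proof of their Theorem 3.3.

**Fact 3.1** ([17]). *Let $H$ be monotone with a zero $y^\star$, and let $D^{p-1}H$ be $L'$-Lipschitz. The base method started at $y^0$ makes two oracle calls per iteration, and*
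$$\min_{1\le i\le n}\|H(y^i)\|\le\frac{(2p+1)L'}{p!}\Big(\frac{12\|y^0-y^\star\|^2}n\Big)^{p/2}.$$

Fix a $C^2$ function $\chi:\mathbb R\to[0,1]$ that vanishes outside $[0,3]$ and equals $1$ on $[1,2]$. Put $q=3\cdot4^\nu$, and let $N\ge1$ be a large constant fixed in Lemma 4.4.

The first algorithm approximates the zero of $F+\mu(\cdot-x_0)$, starting from a point $z$ whose residual is at most $\mu D$.

**Algorithm 1:** $\mathrm{Track}(F,x_0,\mu,z,D)$.

1. Set $G=F(z+\cdot)-F(z)$, $a=x_0-z-F(z)/\mu$, and $y_k=0$ for $k<0$. Set
$$T=\Big\lceil\max\big\{N,(LD^{p-1}/\mu)^{1/\nu}\big\}\Big\rceil,\quad\rho=\frac NT,\quad\lambda=\frac{P(0)}\mu,\quad r=DT^{-(s+\beta)/2}.$$
2. For $k=0,\dots,2T-1$, define
$$v_k=\chi(k/T)\,a-\lambda\sum_{0\le j<k}c_{k-j}G(y_j),\qquad H_k(y)=y-v_k+\lambda c_0G(y).$$
Run the base method on $H_k$ from $2y_{k-1}-y_{k-2}$ until it finds $y_k$ with $\|H_k(y_k)\|\le r$.
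3. Return $z+\frac1T\sum_{k=T}^{2T-1}y_k$.

Algorithm 1 turns a residual bound into a distance bound. A binary recursion gives the opposite conversion, which is the one that (1.1) requires.

**Algorithm 2:** $\mathrm{Solve}(F,x_0,R,\varepsilon)$.

1. If $LR^p\le\varepsilon$, run the base method from $x_0$ and return its first point with residual at most $\varepsilon$.
2. Otherwise set $\mu=\varepsilon/(3R)$ and $A=F+\mu(\cdot-x_0)$.
3. Compute $z=\mathrm{Solve}(A,x_0,R,q\mu R)$.
4. Compute $z'=\mathrm{Track}(F,x_0,\mu,z,qR)$.
5. Return $\mathrm{Solve}(A,z',R/q,\mu R)$.

### 3.3 Main results

**Theorem 3.2.** *If $F$ admits the chosen multiplier, Algorithm 2 solves (1.1) with*
$$O\big(1+(LR^p/\varepsilon)^{1/\nu}\big)$$
*oracle calls. In particular, the following exponents are attained.*

*(a) For $\theta$-cyclically monotone operators, $\nu=\dfrac{3p+1}2-\dfrac{2\theta}\pi$.*

*(b) For $\theta$-sectorial operators, $\nu=p+(p-1)\delta+\dfrac{p+1}\pi\psi_\delta$, for any $\delta\in(0,1/2)$.*

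**Theorem 3.3.** *There is $c=c(p,\theta)>0$ with the following property. For every $k\ge1$ and every deterministic method making $k$ oracle calls in dimension $2k+2$, some $\theta$-cyclically monotone $F$ satisfies the standing assumption and has, at the output $x$,*
$$\|F(x)\|\ge c\,LR^p\,k^{-(3p+1)/2+2\theta/\pi}.$$

Thus Theorem 3.2(a) is optimal. By Proposition 2.2, the lower bound also applies to sectorial operators. For that class it can be strengthened.

**Theorem 3.4.** *Let $p=2$, $\sin\theta>2/3$ and $\eta>0$. In the setting of Theorem 3.3, some $\theta$-sectorial $F$ forces $\|F(x)\|\ge c(\theta,\eta)LR^2k^{-3-\eta}$.*

For $\arcsin(2/3)<\theta<\pi/4$, the exponent in Theorem 3.2(a) exceeds $3$. The two classes therefore have different complexities.

**Remark 3.5.** Putting $\delta=1/2-t$ in Theorem 3.2(b) gives
$$\nu=\frac{3p-1}2+t\Big[(p+1)\tanh\Big(\frac\pi2\cot\theta\Big)-(p-1)\Big]+O(t^2).$$
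The bracket is positive exactly when $p<e^{\pi\cot\theta}$. At the other end,
$$\nu=\frac{3p+1}2-\frac{(p+1)\theta}\pi+(p-1)\delta+O(\delta^2).$$
Hence the optimal sectorial exponent falls short of the convex one by at least $2\theta/\pi$ and by less than $(p+1)\theta/\pi$.

**Remark 3.6.** Part (b) covers two classical classes. An $n$-cyclically monotone $C^1$ operator, $n\ge3$, is $\pi/n$-sectorial, by the polygon test in Proposition 2.2; see Asplund [3].

The steepest descent methods of [11, 18] use positivity of the squared Jacobian. If a monotone $J$ satisfies $\langle J^2u,u\rangle\ge0$ for all $u$, then $(iJ_-)^2\preceq J_+^2$. Operator monotonicity of the square root gives $\pm iJ_-\preceq J_+$, so $J$ is $\pi/4$-sectorial. For $p=2$, the choice $\delta=1/6$ then gives $\nu>2.82$.

## 4 Discrete-Time Convergence Analysis

### 4.1 Proof of Theorem 3.2

For $|\omega|\le\pi$, write
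$$\Omega=\rho+|\omega|,\qquad\vartheta=\rho/\Omega+|\omega|^\sigma .$$
Until $N$ is fixed, implicit constants are independent of $N$, $T$ and $\rho$.

**Lemma 4.1.** *For a sufficiently small $h$, depending only on the multiplier,*
$$|P|\asymp\Omega^\beta,\qquad|P-P(0)|\lesssim|\omega|\Omega^{\beta-1},\qquad\operatorname{Re}(m\overline P)\gtrsim|\omega|^s\Omega^\beta\vartheta .$$

*Proof.* By symmetry, take $0<\omega\le\pi$. Let $w=1+\rho-e^{-i\omega}$. Then $\max\{\rho,2\omega/\pi\}\le|w|\le\Omega$ and $P=w^\beta(w^\sigma+h)^{-\beta/\sigma}$. Since $\operatorname{Re}w^\sigma\ge0$, the first estimate follows. The second follows by integrating $|dP/d\omega|\le\beta|P|/|w|$.

For the third, put $\varphi=\arg w$ and $\xi=h|w|^{-\sigma}\le2h\omega^{-\sigma}$. From $\cos\varphi\ge\rho/\Omega$ we get $0\le\varphi\le\pi/2-\rho/\Omega$. For $0\le t\le\pi/2$,
$$\arg(1+\xi e^{it})=t-\arg(\xi+e^{it})\le t-\frac{\sin t}{1+\xi}\le t\Big(1-\frac2{\pi(1+\xi)}\Big).$$
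Take $t=\sigma\varphi$ and use $\beta\pi/2=\pi/2+\psi$. This gives
$$0\le\arg P\le\frac\pi2+\psi-\frac1{1+\xi}-\frac\rho{3\Omega}.$$

Define $\omega_0$ by $\omega_0^\sigma=1/(2C_0+2)$, and require $2h\le\omega_0^\sigma$. For $\omega\le\omega_0$, we have $1/(1+\xi)\ge(C_0+1)\omega^\sigma$. Thus (2.1) yields
$$\arg m-\arg P\ge-\pi/2+\vartheta/3 .$$
For $\omega>\omega_0$, use instead $\arg P\le\beta\varphi\xi\le2\pi h\omega_0^{-\sigma}$. For small $h$ this is at most $(\pi/2-\psi)/2$, so $\arg m-\arg P$ exceeds $-\pi/2$ by a fixed amount. In both cases $\arg m-\arg P\le\psi<\pi/2$. Hence $\cos(\arg m-\arg P)\gtrsim\vartheta$. ∎

Inequality (2.2) applies only to square-summable sequences. We verify this property by the homotopy argument of [19].

**Lemma 4.2.** *Let $u\in\ell^2$ be supported on $k\ge0$. The system $y=u-Kg$, $g=\lambda G(y)$ has a unique solution supported on $k\ge0$, and $y,g\in\ell^2$.*

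*Proof.* Replace $K$ by $K_\tau=1-\tau+\tau K$, where $0\le\tau\le1$. Its leading coefficient is positive. Each $y_k$ is therefore determined from the past by a resolvent of the continuous monotone map $G$.

By Lemma 4.1, $\operatorname{Re}(mK)>0$ for $0<|\omega|\le\pi$, and $\operatorname{Re}K>0$ near $0$. By compactness, $\operatorname{Re}((m+\eta)K)$ has a positive lower bound for some small $\eta>0$. Since $\operatorname{Re}(m+\eta)\ge\eta$, the same holds for $K_\tau$, uniformly in $\tau$.

If a solution lies in $\ell^2$, then (2.2) and monotonicity give $\langle g,(m+\eta)(u-K_\tau g)\rangle\ge0$. Hence $\|g\|\le C_1\|u\|$, where $C_1$ may depend on $\rho$ but not on $\tau$ or $u$.

Call $\tau$ *good* if every input in $\ell^2$ has its solution in $\ell^2$. The value $0$ is good, because resolvents of $G$ are nonexpansive and fix $0$. Let $\tau$ be good, and let $(y,g)$ solve the system for $\tau'$. On $[0,n]$, it agrees with the solution for $\tau$ with input $1_{[0,n]}(u-(K_{\tau'}-K_\tau)g)$. Therefore
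$$\|1_{[0,n]}g\|\le C_1\|u\|+C_1|\tau'-\tau|\,\|K-1\|_\infty\|1_{[0,n]}g\| .$$
Every $\tau'$ within a fixed distance of $\tau$ is thus good. Finitely many steps reach $\tau=1$. ∎

Now consider Algorithm 1 with $\|a\|\le D$. Put $f_k=\chi(k/T)a$ and $e_k=H_k(y_k)$. For the analysis only, continue the iteration with $e_k=0$ for $k\ge2T$. Lemma 4.2 gives $y\in\ell^2$ and
$$\lambda G(y)=P(f+e-y).\tag{4.1}$$
We have $\|f\|^2\lesssim TD^2$ and $\|\Delta^2f\|^2\lesssim T^{-3}D^2$. Hölder's inequality and the stopping rule give
$$\int|\omega|^\alpha|\hat f|^2\lesssim T^{1-\alpha}D^2\quad(0\le\alpha\le4),\qquad\|e\|^2\le2T^{1-s-\beta}D^2.\tag{4.2}$$

**Lemma 4.3.** *Let $W=|\omega|^s\Omega^\beta\vartheta$. Then*
$$\|\Delta^2y\|^2\lesssim\int W|\hat y|^2\lesssim\rho^\beta T^{1-s}D^2=N^\beta Tr^2 .$$

*Proof.* The first inequality holds because $W\ge|\omega|^{2+\beta}\gtrsim|\omega|^4$. For the second, insert (4.1) into (2.2). Lemma 4.1 gives
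$$\int W|\hat y|^2\lesssim\int|\omega|^s\Omega^\beta|\hat f+\hat e|\,|\hat y|.$$
By the Cauchy–Schwarz inequality,
$$\int W|\hat y|^2\lesssim\int\frac{|\omega|^s\Omega^\beta}\vartheta\big(|\hat f|^2+|\hat e|^2\big).$$
The weight on the right is $O(1)$, since $\vartheta\ge|\omega|^\sigma$ and $s\ge\sigma$. It is also $O(\rho^\beta|\omega|^s+\rho^{-1}|\omega|^{s+\beta+1})$, since $\vartheta\ge\rho/\Omega$. Use the first bound for $e$ and the second for $f$. The claim follows from (4.2), $s+\beta+1\le4$ and $\rho T\ge1$. ∎

**Lemma 4.4.** *Let $\bar x$ be the zero of $A=F+\mu(\cdot-x_0)$, and suppose $\|A(z)\|\le\mu D$. If $N$ is a sufficiently large constant, Algorithm 1 returns a point within $D/q^2$ of $\bar x$. It makes $O(1+(LD^{p-1}/\mu)^{1/\nu})$ calls.*

*Proof.* Since $a=-A(z)/\mu$, we have $\|a\|\le D$.

*Accuracy.* Put $\bar y_k=(I+G/\mu)^{-1}f_k$ and $w=y-\bar y$. For $T\le k<2T$, we have $z+\bar y_k=\bar x$. Nonexpansiveness of the resolvent gives $\|\bar y\|^2\lesssim TD^2$ and $\|\Delta\bar y\|^2\lesssim D^2/T$.

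Let $V=|\omega|\Omega^{\beta-1}$ and $[u]^2=\int V|\hat u|^2$. Since $V\lesssim\rho^{\beta-1}|\omega|+|\omega|^\beta$, these bounds, Hölder's inequality and (4.2) imply
$$[f]^2+[\bar y]^2+[e]^2\lesssim\rho^{\beta-1}D^2 .$$
For $|\omega|\le1/T$, we have $V\lesssim\rho^{\beta-1}/T$. For $|\omega|>1/T$, we have $V\le T^{s-1}W/\rho$. Lemma 4.3 therefore yields
$$[y]^2+[w]^2\lesssim\rho^{\beta-1}\big(\|w\|^2/T+D^2\big).$$

Subtract $\lambda G(\bar y)=P(0)(f-\bar y)$ from (4.1) and pair the result with $w$. By monotonicity,
$$P(0)\|w\|^2\le\langle(P-P(0))(f+e-y),w\rangle+P(0)\langle e,w\rangle .$$
By Lemma 4.1, the first term on the right is $O([f+e-y]\,[w])$. Also $P(0)\asymp\rho^\beta$ and $\|e\|\lesssim D$. Hence
$$\|w\|^2\lesssim\frac{\|w\|^2}N+\frac{TD^2}N+D\|w\| .$$
For large $N$ this gives $\|w\|^2\lesssim TD^2/N$, because $T\ge N$. The output is within $\|w\|/\sqrt T\lesssim D/\sqrt N$ of $\bar x$. We now fix $N$ so that this distance is at most $D/q^2$.

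*Cost.* The derivative $D^{p-1}H_k$ is Lipschitz with constant $L'=\lambda c_0L$. By the choice of $T$,
$$L'r^{p-1}\lesssim N^\beta\,\frac{LD^{p-1}}{\mu T^\nu}=O(1).$$
Since $H_k$ is $1$-strongly monotone, its zero lies within $r$ of $y_k$. It therefore lies within $\|(\Delta^2y)_k\|+r$ of the starting point $2y_{k-1}-y_{k-2}$. By Fact 3.1, step $k$ needs $O(1+\|(\Delta^2y)_k\|^2/r^2)$ calls. By Lemma 4.3, these costs sum to $O(T)$. ∎

**Proof of Theorem 3.2.** Put $\Lambda=LR^p/\varepsilon$. If $\Lambda\le1$, Fact 3.1 gives the result with $O(1)$ calls. Otherwise, the corresponding ratio for each recursive call is at most $3\Lambda/q=4^{-\nu}\Lambda$. The recursion is therefore finite, and we argue by induction on its depth.

Let $x^\star$ be a zero of $F$ within $R$ of $x_0$, and let $\bar x$ be the zero of $A$. Monotonicity gives $\langle x_0-\bar x,\bar x-x^\star\rangle\ge0$, so $\|\bar x-x_0\|\le R$. The operator $A$ admits $m$ and has the same constant $L$, since $p\ge2$.

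Step 3 is thus a valid call and gives $\|A(z)\|\le q\mu R$. Lemma 4.4 gives $\|z'-\bar x\|\le R/q$. So step 5 is also valid, and its output satisfies $\|A(x)\|\le\mu R$. Strong monotonicity gives $\|x-\bar x\|\le R$. Consequently
$$\|F(x)\|\le\|A(x)\|+\mu\|x-x_0\|\le3\mu R=\varepsilon .$$

Depth $j$ of the recursion has at most $2^j$ internal nodes, each with ratio in $(1,4^{-\nu j}\Lambda]$. By Lemma 4.4, each costs $O(4^{-j}\Lambda^{1/\nu})$, including any leaves attached to it. The sum over $j$ is $O(\Lambda^{1/\nu})$. Parts (a) and (b) follow by inserting Theorems 2.3 and 2.4 into (2.6). ∎

### 4.2 Proof of Theorem 3.3

Take $x_0=0$ and $n=k+1$. Let $\mathcal V_t\subset\mathbb R^n$ be the span of the first $t$ coordinate vectors. Define $(Bx)_i=x_i-x_{i+1}$, with $x_{n+1}=0$. Writing $\mathbf 1$ for the vector of ones, we have
$$B^\top\mathbf 1=\mathbf e_1,\qquad\langle\mathbf 1,B^\top j\rangle=j_n.\tag{4.3}$$

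**Lemma 4.5.** *Let $F_0:\mathbb R^n\to\mathbb R^n$ have a zero of norm at most $R_0$, and let $D^{p-1}F_0$ be $L_0$-Lipschitz. Assume that:*

1. *for $1\le t\le n$ and $x\in\mathcal V_{t-1}$, every entry of $F_0(x),\dots,D^{p-1}F_0(x)$ with an index above $t$ vanishes;*
2. *$\|F_0\|\ge\varepsilon_0$ on $\mathcal V_{n-1}$.*

*For each deterministic method making $n-1$ calls, there is $U\in\mathbb R^{2n\times n}$ with orthonormal columns such that*
$$F(x)=\frac{LR^p}{L_0R_0^p}\,UF_0\Big(\frac{R_0}RU^\top x\Big)$$
*satisfies the standing assumption and has residual at least $LR^p\varepsilon_0/(L_0R_0^p)$ at the output.*

*Proof.* Treat the output as query $n$. When query $t$ arrives, choose column $t$ of $U$ orthogonal to all queries so far and to the earlier columns. There are at most $2n-1$ such constraints.

The later columns will also be orthogonal to query $t$, so $U^\top$ maps it into $\mathcal V_{t-1}$. By condition 1, the answer depends only on the first $t$ columns. The answers are therefore consistent with the final $U$. Condition 2 applies to the output, and the constants follow by scaling. ∎

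*The operator.* Put $\gamma=2\theta/\pi$, and define $Q=B^\gamma$ by the binomial series in the nilpotent matrix $I-B$. Then $Q$ is upper triangular with unit diagonal. It is a finite Toeplitz section with symbol $(1-e^{i\omega})^\gamma$. The argument of this symbol lies in $[-\theta,\theta]$, so $Q$ is $\theta$-sectorial. For real $j$ extended by zero,
$$\langle Qj,j\rangle\ge\cos\theta\int|1-e^{i\omega}|^\gamma|\hat j|^2\ge\frac{\cos\theta}4\|B^\top j\|^2.\tag{4.4}$$

Define
$$S=(Q+\partial\|\cdot\|_1)^{-1},\qquad\Phi(x)=B^\top S(Bx).$$
The map $S$ is single-valued and continuous, since $j=S(u)$ is given by back substitution:
$$j_i=\operatorname{soft}\Big(u_i-\sum_{l>i}Q_{il}j_l\Big),\qquad\operatorname{soft}(t)=\operatorname{sign}(t)(|t|-1)_+.\tag{4.5}$$
Monotonicity of $\partial\|\cdot\|_1$ and (4.4) give
$$\langle\Phi(x)-\Phi(x'),x-x'\rangle\ge\frac{\cos\theta}4\|\Phi(x)-\Phi(x')\|^2.$$
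So $\Phi$ is $(4/\cos\theta)$-Lipschitz.

Fix a real even function $\phi\in C_c^\infty(-1/4,1/4)$ with $\|\phi\|_{L^2}=1$. Let $\xi$ have independent coordinates with density $\phi^2$, and set
$$F_0(x)=\mathbb E\,\Phi(x+\xi)-n^\gamma\mathbf e_1 .$$
By Proposition 2.2, $F_0$ and its embeddings in Lemma 4.5 are $\theta$-cyclically monotone.

*Smoothness.* Let $\Psi(\xi)=\prod_i\phi(\xi_i)$. For unit vectors $h_1,\dots,h_l$, Plancherel's theorem gives
$$\|\partial_{h_1}\cdots\partial_{h_l}\Psi\|_{L^2}^2=\mathbb E\prod_{i=1}^l\langle h_i,Z\rangle^2,$$
where $Z$ has independent coordinates with density $|\hat\phi|^2/(2\pi)$. These are symmetric and have all moments. By the inequalities of Hölder, Khintchine and Minkowski, the right side is bounded in terms of $l$ and $\phi$ alone.

Leibniz's rule and the Cauchy–Schwarz inequality now bound, independently of $n$, the $L^1$ norm of each derivative of $\Psi^2$ along $p-1$ unit vectors. In $D^pF_0$, place one derivative on $\Phi$ and the others on $\Psi^2$. This shows that we may take $L_0=O(1)$.

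*The chain conditions.* Let $x\in\mathcal V_{t-1}$ and $\|x'-x\|_\infty<1/4$. Then $u=B(x'+\xi)$ satisfies $|u_i|<1$ for $i\ge t$. By (4.5), $j_i=0$ for $i\ge t$, and the remaining $j_i$ depend only on the first $t$ coordinates of $x'+\xi$. Near $x$, the map $F_0$ thus takes values in $\mathcal V_t$ and depends only on the first $t$ coordinates. This is condition 1.

On $\mathcal V_{n-1}$ we have $j_n=0$, so (4.3) gives $\langle\mathbf 1,F_0\rangle=-n^\gamma$. Condition 2 holds with $\varepsilon_0=n^{\gamma-1/2}$.

*A zero.* By definition, $\|u-QS(u)\|_\infty\le1$. Since $\mathbb E\xi=0$, there is a continuous map $w$ with $\|w(x)\|_\infty\le1$ and
$$F_0(x)=B^\top\big[Q^{-1}(Bx-w(x))-n^\gamma\mathbf 1\big].$$
Brouwer's theorem gives a solution of $x=B^{-1}w(x)+n^\gamma B^{\gamma-1}\mathbf 1$, and this is a zero of $F_0$.

The entries of $B^{-1}w(x)$ are at most $n$ in absolute value. Those of $B^{\gamma-1}\mathbf 1$ are the first $n$ Taylor coefficients of $(1-\zeta)^{\gamma-2}$, and are $O(n^{1-\gamma})$. We may therefore take $R_0=O(n^{3/2})$. Lemma 4.5 gives a residual of at least $cLR^pn^{\gamma-(3p+1)/2}$. ∎

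### 4.3 Proof of Theorem 3.4

We keep the difference matrix $B$, but let the stiffness of each link depend on the links beyond it. Choose $\alpha\in(1/2,1)$ so close to $1/2$ that, with $\kappa=(1-\alpha)/(3-2\alpha)$,
$$\frac{2\alpha}{1+\alpha}\le\sin\theta,\qquad\frac72-2\kappa\le3+\eta .$$
Define $w(0)=0$ and $w'(E)=E^{\alpha-1}(1+E)^{1-2\alpha}$ for $E>0$. Both $w'$ and $E^{1-\alpha}w'$ are decreasing, and
$$Ew'\le\alpha w,\qquad E|w''|\le w',\qquad\sqrt E\,w'\le1,\qquad\int_0^\infty w'(E)^2\,dE<\infty.\tag{4.6}$$
Set
$$\tilde S(u)_t=w(E_t)u_t,\qquad E_t=\sum_{l\le t}u_l^2 .$$
This map is $C^1$, because the gradient of its $t$th component is $O(w(E_t))$ and tends to zero with $E_t$. It therefore suffices to prove the derivative bounds below when $u_1\ne0$. Write $w_t,w'_t,w''_t$ for values at $E_t$. For a direction $h$, put $q_t=\sum_{l\le t}u_lh_l$.

*Smoothness.* For a real unit vector $h$,
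$$D^2\tilde S(u)[h,h]_t=4w'_tq_th_t+2w'_tu_t\sum_{l\le t}h_l^2+4w''_tq_t^2u_t .$$
Since $q_t^2\le E_t$, (4.6) bounds its absolute value by $4|h_t|+6w'_t|u_t|$. Moreover $\sum_t(w'_t)^2u_t^2\le\int_0^\infty w'(E)^2\,dE$. Hence $D\tilde S$ is Lipschitz with a constant independent of $n$.

*Sectoriality.* Let $h$ be complex. Use the inner product $\langle g,h\rangle_w=\sum_tw_tg_t\bar h_t$, and put $(\mathcal Th)_t=2w'_tu_tq_t/w_t$. Then
$$h^*D\tilde S(u)h=\langle h+\mathcal Th,h\rangle_w.$$
We prove a Hardy-type inequality for $\mathcal T$. Let $E_0=q_0=0$ and $b_t=E_{t-1}/E_t$, and interpret $w'_1/w'_0$ as $0$. For $t\ge2$, Young's inequality gives
$$2w'_t|q_t||q_{t-1}|\le w'_{t-1}|q_{t-1}|^2+\frac{(w'_t)^2}{w'_{t-1}}|q_t|^2.$$
Since $w'_t/w'_{t-1}\le b_t^{1-\alpha}\le1-(1-\alpha)(1-b_t)$, it follows that
$$\begin{aligned}\operatorname{Re}\langle\mathcal Th,h\rangle_w&=2\sum_tw'_t\operatorname{Re}\big(q_t\overline{(q_t-q_{t-1})}\big)\\&\ge\sum_tw'_t\Big(1-\frac{w'_t}{w'_{t-1}}\Big)|q_t|^2\ \ge\ (1-\alpha)\sum_t(1-b_t)w'_t|q_t|^2 .\end{aligned}$$
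On the other hand, $u_t^2=(1-b_t)E_t$ and (4.6) give
$$\|\mathcal Th\|_w^2\le4\alpha\sum_t(1-b_t)w'_t|q_t|^2 .$$
With $\varrho=2\alpha/(1-\alpha)$, these two estimates imply $\|\mathcal Th-\varrho h\|_w\le\varrho\|h\|_w$. Thus $h^*D\tilde S(u)h/\|h\|_w^2$ lies in the disc with centre $1+\varrho$ and radius $\varrho$. This disc lies in the sector of half-angle $\theta$, because $\varrho/(1+\varrho)=2\alpha/(1+\alpha)\le\sin\theta$.

*The chain conditions.* Reverse the order of the coordinates, and set
$$S(u)_i=w\Big(\sum_{l\ge i}u_l^2\Big)u_i,\qquad F_0(x)=B^\top S(Bx)-\mathbf e_1.$$
Then $F_0$ is $\theta$-sectorial and $L_0=O(1)$. If $x\in\mathcal V_{t-1}$, then $u=Bx$ and $S(u)$ lie in $\mathcal V_{t-1}$, and $DS(u)$ vanishes outside its leading block of size $t-1$. This gives condition 1 of Lemma 4.5. By (4.3), condition 2 holds with $\varepsilon_0=n^{-1/2}$.

*A zero.* The equations $w(E_t)u_t=1$ can be solved successively, with $u_t$ positive and decreasing in $t$. Thus $E_t\ge tu_t^2$. Also $E_t\ge E_1$, a positive constant, so (4.6) gives $w(E_t)\gtrsim E_t^{1-\alpha}$. Consequently
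$$1\gtrsim t^{1-\alpha}u_t^{3-2\alpha},\qquad\text{that is,}\qquad u_t\lesssim t^{-\kappa}.$$
Reversing this vector and applying $B^{-1}$ gives a zero of $F_0$ with entries $O(n^{1-\kappa})$. So we may take $R_0=O(n^{3/2-\kappa})$. The embedding in Lemma 4.5 preserves sectoriality and gives a residual of at least $cLR^2n^{-7/2+2\kappa}\ge cLR^2n^{-3-\eta}$. ∎

## 5 Conclusions

The optimal high-order rates for convex minimization and for monotone equations are the endpoints of one family of optimal rates, indexed by an angle. A fractional system attains every intermediate rate, with the method of Lin and Jordan solving its implicit steps at constant amortized cost. A pointwise sector condition also permits acceleration, but it can be strictly weaker.

Three questions remain. The first is the exact exponent for sectorial operators, including whether any gain is possible when $p\ge e^{\pi\cot\theta}$. The second is whether the lower bounds extend to randomized methods. The third is whether the same rates can be attained without knowing $\theta$, $L$ and $R$, and without storing all past operator values.
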